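# Smoothed Planning and Discovery of Feature Dependencies in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature discovery methods rest on the hope that a high dimensional planning problem has few dependencies that matter, and that these can be found cheaply. We prove this for every Markov decision process whose actions read and write few state variables, assuming only that the initial state carries a little independent noise. Dynamics and rewards are otherwise arbitrary. With $n$ variables, horizon $H$ and $k$ writes per action, standard planners take time $n^{O(kH)}$, and $n^{\Omega(H)}$ is needed in the worst case under the randomized exponential time hypothesis. For fixed noise level and accuracy, we replace this by the input size times $(H\log n)^{O(kH)}$. Our planner is correct from every initial state, and the noise is used only to bound its running time. Within the same time bound we discover $(H\log n)^{O(kH)}$ conjunctions that approximate an optimal value function at every reachable state.

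## 1. Introduction

In many large planning problems, each action involves only a small part of the state. A rescue vehicle may have thousands of sites to choose from, but one visit changes the status of one site. This locality does not make planning easy. An agent that can change any one of $n$ variables at each step reaches about $n^H$ states in $H$ steps, and the worth of each change can depend on all the others.

Geramifard et al. (2011) proposed to learn such dependencies as they are needed. Their method, incremental Feature Dependency Discovery (iFDD), adds conjunctions of features where errors persist, and lets larger conjunctions override smaller ones. In their largest domains it used far fewer features than a table. Their guarantee, however, is asymptotic, and their bound on the number of features is exponential in $n$. This leaves open whether few conjunctions suffice in any broad class of domains, and whether planning can then escape the cost of exhaustive lookahead.

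In the worst case both hopes fail, even when each action reads two bits and writes one (Sec. 4). We show that this failure requires a very special initial state. Consider any domain whose actions read at most $d$ variables and write at most $k$. Let $N$ be the size of its action table, and suppose that independent noise gives each initial value of each variable probability at least $\eta$. Then an $\varepsilon$-optimal policy can be found in expected time

$$
(n+N)\cdot\left(\frac{dkH\log(nN)}{\eta\,\varepsilon}\right)^{O(kH)} \tag{1}
$$

(Theorems 3.5 and 3.7). For fixed $d,k,\eta,\varepsilon$, this is $(n+N)^{1+o(1)}$ whenever $H=o(\log n/\log\log n)$. The second factor of (1) also bounds the number of conjunctions needed to approximate an optimal value function uniformly on all reachable states, and these conjunctions can be discovered incrementally (Theorem 3.6). The abstract states these bounds for constant $d,k$ and polynomial $N$. The algorithms use only a simulator, and we assume no realizability, bounded treewidth or action gap.

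## 2. Preliminaries

**Local Markov Decision Processes** A state is a pair $(u,x)$. The *control state* $u$ belongs to an explicitly listed set, and the *world* $x\in[q]^n$ assigns values to $n$ variables, with $n,q\ge2$. In a rescue mission, $u$ could hold the positions and fuel of the vehicles and $x$ the status of the sites. Each $u$ has a nonempty set of actions, and $N$ is the total number of pairs $(u,a)$.

A *conjunction* $f$ is a set of literals $(i,v)$ on distinct variables. A world *satisfies* $f$ if it agrees with all of them, and $x^f$ denotes $x$ overwritten by $f$.

The dynamics are given by a randomized simulator. On input $(u,x,a)$ it reads at most $d\geq1$ variables of $x$, possibly adaptively. It returns a reward $\rho\in[0,1/H]$, a control state $u'$, and a conjunction $g$ of at most $k\ge1$ literals. The next state is $(u',x^g)$. A call costs unit time. With $h\le H$ steps remaining, the optimal values lie in $[0,1]$ and are given by $V_0=0$ and

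$$
Q_h(u,x,a)=E\,[\rho+V_{h-1}(u',x^g)],\qquad V_h(u,x)=\max_a Q_h(u,x,a).
$$

A policy is *$\varepsilon$-optimal* from $(u_0,x_0)$ if its expected return is at least $V_H(u_0,x_0)-\varepsilon$. Every world reachable within the horizon is within Hamming distance $r=kH$ of $x_0$.

**Smoothed Initial States** The initial world is *$\eta$-smoothed* if its law is a mixture of product distributions, in each of which every variable takes every value with probability at least $\eta$. Thus $\eta\le1/q$. For example, an adversary may choose the domain and a binary world, after which each bit is flipped with probability $\eta$. The noise is applied once. The control state, dynamics and rewards are not perturbed.

**Noisy Copies** Our algorithms add noise of their own at a much smaller rate $\lambda$. A *noisy copy* $x'$ of $x$ replaces each variable, independently with probability $\lambda$, by a uniform value. We use two facts that follow from this independence.

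* **(F1)** The copy $x'$ satisfies $f$ with probability at least $(\lambda/q)^{|f|}$. Conditioned on this event, it has the law of $(x')^f$.
* **(F2)** A noisy copy of $x^f$ can be coupled to equal $(x')^f$ except with probability $|f|\lambda$.

**Parameters** Given an accuracy $\varepsilon\in(0,1]$ and a failure probability $\zeta\in(0,1/2]$, put

$$
b=(d+k)H,\qquad \xi=\frac{\varepsilon}{1000\,r^2},\qquad \Delta=\frac{\varepsilon}{2r},\qquad \Gamma=\frac{b\,q\log_2(nN/\zeta)}{\varepsilon}.
$$

Throughout, $1/\lambda$ is a power of two and $\lambda\le\Gamma^{-c}$, where $c$ is a large absolute constant. Since $\Gamma\ge4$ and $\xi\ge\Gamma^{-7}$, we have $4b\lambda\le\xi$ and $\xi^2/\lambda\ge\lambda^{-3/4}$. Moreover, each count of the form $(nNq/\lambda)^{O(r)}$ used below is at most $\exp(\lambda^{-1/4})$.

We call a probability *negligible* if it is at most $(nNq/\lambda)^{O(r)}\exp(-\lambda^{-2/3})$. A union of $(nNq/\lambda)^{O(r)}$ negligible events is negligible. We fix $c$ so large that every negligible probability in the paper is at most $\exp(-\lambda^{-1/2})$.

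## 3. Approach

Lookahead is expensive because every action needs its own subtree. We let all actions share one small set of subtrees. Among polylogarithmically many noisy copies of the current world, each possible effect $g$ holds in some copies by chance. Those copies can stand in for the true successor $x^g$.

They also differ from $x^g$ in roughly $\lambda n$ other variables, far more than the agent could ever change. The analysis shows that these extra changes never lower the expected optimal value by much, and that they raise it substantially only at an exponentially small fraction of worlds. The method has three parts:

(i) Estimate values by a lookahead in which all actions share the same noisy copies.

(ii) Reduce the noise until the greedy policy earns the estimated value.

(iii) Use the estimates to find the conjunctions on which the value depends.

### 3.1. Algorithm Details

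Let $m=(q/\lambda)^{k+1}$. Algorithm 1 consists of two mutually recursive routines. The number $W(u,g)$ returned by Share$(x,h)$ estimates $V_h(u,x^g)$ for $|g|\le k$, and is computed only when requested. The outputs of Evaluate$(x,h)$ estimate $Q_h(u,x,a)$ and $V_h(u,x)$.

**Algorithm 1: Shared Lookahead**
```
Share(x, h)
1  draw independent noisy copies z_1, ..., z_m of x
2  foreach l: v_l ← the function v returned by Evaluate(z_l, h)
3  return W, where W(u,g) is the mean of v_l(u) over those l
     for which z_l satisfies g  (0 if there are none)

Evaluate(x, h)
4  if h = 0 then return v ≡ 0
5  W ← Share(x, h−1)
6  foreach (u,a):
7     call the simulator m times on (u,x,a)
8     Q(u,a) ← mean of ρ + W(u',g) over these calls
9  return Q and v, where v(u) = max_a Q(u,a)
```

Let $\pi_\lambda$ be the policy that, in state $(u,x)$ with $h$ steps remaining, runs Evaluate$(x,h)$ with fresh randomness and takes an action maximizing $Q(u,\cdot)$. The estimates turn out to be optimistic from every initial state, up to a small error. A policy that nearly earns them is therefore nearly optimal. Algorithm 2 uses this as a stopping test, so it does not need to know $\eta$.

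**Algorithm 2: Plan**
```
Input: (u_0, x_0)
1  λ ← the largest power of 1/2 that is at most Γ^(−c)
2  loop
3     v ← the function v returned by Evaluate(x_0, H)
4     J ← mean return of 1/λ episodes of π_λ from (u_0, x_0)
5     if J ≥ v(u_0) − ε/2 then return π_λ
6     λ ← λ/2
```

Algorithm 3 builds an explicit representation of $V_h(u,\cdot)$. A *change* is a literal that $x_0$ violates, and $o_i$ is the literal that restores variable $i$ to its value in $x_0$. Features are conjunctions of changes. The estimate at a world is the weight of a largest feature that it satisfies. This is the override rule of iFDD, with only the first selected feature kept active.

**Algorithm 3: Discover**
```
Input: x_0, h, u, η
1  λ ← the largest power of 1/2 that is at most (η/Γ)^c
2  F ← {∅}
3  foreach f in F, including features added along the way:
4     θ_f ← v(u), with v from Evaluate(x_0^f, h)
5     for j = 1, ..., r − |f|, repeat (q/λ)^(j+1) times:
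6        z ← y^f, where y is a fresh noisy copy of x_0
7        W ← Share(z, h)
8        S ← the changes (i, z_i) outside f such that
               |W(u,∅) − W(u,{o_i})| ≥ Δ/2
9        add f ∪ g to F for every g ⊆ S with |g| = j
10 return F, θ
```

### 3.2. Properties and Performance Guarantees

We first show that optimal values are stable under noise at almost every world. We then bound the error of the shared lookahead, and derive the guarantees for planning and discovery.

**Certificates for Optimal Values** For a vector $p$, write $p(D)=\sum_{i\in D}p(i)$. A function $V:[q]^n\to[0,1]$ has *certificates of mass $w$* if every $x$ has a nonnegative vector $p_x$ with $p_x([n])\le w$ and

$$
V(x)-V(z)\le p_x(\{i:x_i\ne z_i\})\quad\text{for all } z. \tag{2}
$$

In particular, a noisy copy satisfies

$$
E\,(V(x)-V(x'))_+\le w\lambda. \tag{3}
$$

If $V$ has such certificates, then so does $x\mapsto V(x^f)$, using the vectors $p_{x^f}$.

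**Lemma 3.1** *Each function $V_h(u,\cdot)$ has certificates of mass $dh$.*

**Proof** We use induction on $h$, starting from the zero vector at $h=0$. Let $a$ be optimal at $(u,x)$, and let $I$ be the random set of variables read by the simulator on $(u,x,a)$. Define

$$
p^{h,u}_x(i)=P(i\in I)+E\,p^{h-1,u'}_{x^g}(i).
$$

This vector has mass at most $dh$. Let $z$ differ from $x$ on $D$, and run the simulator on $(u,z,a)$ with the same random choices. If $I\cap D=\emptyset$, both runs return the same $(\rho,u',g)$, and the successor worlds differ only within $D$. The quantity $\rho+V_{h-1}$ then drops by at most $p^{h-1,u'}_{x^g}(D)$. Otherwise it drops by at most $1$. Taking expectations gives

$$
V_h(u,x)-V_h(u,z)\le Q_h(u,x,a)-Q_h(u,z,a)\le p_x^{h,u}(D).\qquad\blacksquare
$$

**Stability under Noise** Inequality (3) limits the harm done by noise. Noise can still help a great deal, as it does for the OR function at the all-zero world. The next theorem shows that such worlds are exponentially rare, with no dependence on $n$.

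**Theorem 3.2** *Let $V$ have certificates of mass $w\ge1$, and let $\mu$ be a product distribution in which every variable takes every value with probability at least $\eta$. For $0<\alpha\le1$,*

$$
\mu\{x: E\,V(x')\ge V(x)+\alpha\}\le\frac{16}{\alpha}\,2^{-\alpha^2\eta/(64w\lambda)}.
$$

**Proof** Call the worlds in this set *bad*. Put $\sigma=\lambda/(q\eta)$ and $L=\lfloor\alpha/(16w\sigma)\rfloor$. If $L=0$, the bound exceeds $1$. So assume $L\ge1$, and note that $wL\sigma\le\alpha/16$.

Draw $x$ and $y$ independently from $\mu$. Generate each $y_i$ by *flagging* coordinate $i$ with probability $q\eta$, taking $y_i$ uniform if it is flagged, and using the remaining part of $\mu_i$ otherwise. Independently, give each coordinate at most one of the colors $1,\dots,L$, each with probability $\sigma$.

Let $R_j$ be the set of coordinates of color $j$, let $R_j^*$ be its flagged part, and let $R_B=\bigcup_{j\in B}R_j$. Let $z_j$ be $x$ overwritten by $y$ on $R_j^*$, and let $x_B$ be $x$ overwritten by $y$ on $R_B$. Given $x$, each $z_j$ is a noisy copy of $x$. Call color $j$ *useful* if

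$$
V(z_j)\ge V(x)+\alpha/2\qquad\text{and}\qquad p_{z_j}(R_{[L]}\setminus R_j^*)\le\alpha/4 .
$$

Let $\ell=\lceil\alpha L/8\rceil$, and let $\mathcal E$ be the event that at least $\ell$ colors are useful. We bound $P(\mathcal E)$ from both sides.

*Lower bound.* Fix a bad $x$. Since $V(z_j)-V(x)\le1$, the first condition holds with probability at least $\alpha/2$. Condition further on $R_j^*$ and on the values of $y$ there, which determines $z_j$. Each other coordinate is colored with probability $(L\sigma-\lambda)/(1-\lambda)\le L\sigma$. By Markov's inequality, the second condition fails with probability at most $1/4$.

The fraction of useful colors thus has mean at least $\alpha/4$. It is therefore at least $\alpha/8$ with probability at least $\alpha/8$. Hence

$$
P(\mathcal E)\ge\frac{\alpha}{8}\,\mu(\text{bad}). \tag{4}
$$

*Upper bound.* Let $B$ be a nonempty set of useful colors, and take $j\in B$. The worlds $z_j$ and $x_B$ differ only within $R_B\setminus R_j^*$. Applying (2) at $z_j$ gives $V(x_B)\ge V(x)+\alpha/4$. Applying (2) at $x_B$ then gives

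$$
\sum_{j\in B}p_{x_B}(R_j)\ge\alpha/4. \tag{5}
$$

For a sequence $\mathbf j=(j_1,\dots,j_\ell)$ of distinct colors, put $B_t=\{j_t,\dots,j_\ell\}$ and

$$
Z_{\mathbf j}=\prod_{t=1}^{\ell}p_{x_{B_t}}(R_{j_t}).
$$

Inequality (5) holds for every nonempty set of useful colors. By induction on the size of the set, the sum of $Z_{\mathbf j}$ over the orderings of any $\ell$ useful colors is at least $(\alpha/4)^\ell$. Therefore

$$
P(\mathcal E)\le(4/\alpha)^\ell\sum_{\mathbf j}E\,Z_{\mathbf j}.
$$

Fix $\mathbf j$, and obtain $(\tilde x,\tilde y)$ by exchanging $x$ and $y$ on $R_{B_1}$. For every coloring this pair has law $\mu\times\mu$, so it is independent of the coloring. The world $x_{B_t}$ equals $\tilde x$ overwritten by $\tilde y$ on $R_{j_1}\cup\dots\cup R_{j_{t-1}}$.

Now reveal $\tilde x,\tilde y,R_{j_1},R_{j_2},\dots$ in this order. The vector $p_{x_{B_t}}$ and all earlier factors of $Z_{\mathbf j}$ are known before $R_{j_t}$ is revealed. At that moment, each coordinate belongs to $R_{j_t}$ with probability at most $\sigma/(1-L\sigma)\le2\sigma$. So each factor has conditional expectation at most $2w\sigma$, and $E\,Z_{\mathbf j}\le(2w\sigma)^\ell$. There are at most $L^\ell$ sequences, which gives

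$$
P(\mathcal E)\le(8wL\sigma/\alpha)^\ell\le2^{-\ell}.
$$

Combine this with (4) and $\ell\ge\alpha^2/(128w\sigma)-1\ge\alpha^2\eta/(64w\lambda)-1$. ∎

The exponential tail permits a union bound over everything the agent could do. We use three terms, each relative to $\lambda$.

* A world $x$ is *stable* if $E\,|V_h(u,x')-V_h(u,x)|\le\xi$ for all $h$ and $u$.
* A world is *safe* if all worlds within distance $2r$ of it are stable.
* A world is *typical* if, for each $0\le t\le H+1$, taking $t$ successive noisy copies gives an unsafe world with probability at most $\exp(-\lambda^{-2/3})$.

The case $t=0$ shows that typical worlds are safe. By (F2), if $x^f$ is stable and $|f|\le2r$, then

$$
E\,|V_h(u,(x')^f)-V_h(u,x^f)|\le2\xi. \tag{6}
$$

**Corollary 3.3** *If $\lambda\le(\eta/\Gamma)^c$, an $\eta$-smoothed world is typical except with negligible probability. If $\lambda\le\xi/n$, every world is typical.*

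**Proof** It suffices to treat one product component $\mu$. Fix $h$, $u$ and $f$ with $|f|\le2r$, and put $G(x)=V_h(u,x^f)$. By Lemma 3.1, $G$ has certificates of mass $dH$. If $E\,G(x')<G(x)+\xi/2$, then (3) gives

$$
E\,|G(x')-G(x)|\le\xi/2+2dH\lambda.
$$

By (F2), the stability condition for $(h,u)$ then holds at $x^f$, since $\xi/2+2dH\lambda+2r\lambda\le\xi$. Theorem 3.2 and a union bound yield

$$
\mu(\text{unsafe})\le HN(nq+1)^{2r}\,\frac{32}{\xi}\,2^{-\xi^2\eta/(256b\lambda)}\le\exp(-2\lambda^{-2/3}).
$$

The last step uses $\xi^2\eta/(b\lambda)\ge\lambda^{-3/4}$.

Taking noisy copies preserves both the product form and the lower bound $\eta$, because $\eta\le1/q$. The same estimate therefore holds after $t$ copies. Markov's inequality for each $t$ proves the first claim. For the second, a noisy copy differs from its original with probability at most $n\lambda\le\xi$, so every world is stable. ∎

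**Quality of the Shared Lookahead** The next lemma separates what holds at all worlds from what requires typicality.

**Lemma 3.4** *Let $h\le H$. Each of the following holds except with negligible probability.*

*(a) For any fixed world $x$, Evaluate$(x,h)$ returns $v(u)\ge V_h(u,x)-3H\xi$ for all $u$.*

*(b) Fix a typical $x_0$ and a conjunction $f$ with $|f|\le r$. Let $x=y^f$, where $y$ is either $x_0$ or a fresh noisy copy of $x_0$. Then all estimates returned by Evaluate$(x,h)$ or Share$(x,h)$ have error at most $7H\xi$.*

**Proof** We first control the sampling error, using the true values. Consider a call Share$(z,s)$ in the recursion and a pair $(u,g)$ with $|g|\le k$. By (F1), the expected number of copies satisfying $g$ is at least $2/\lambda$. By the Chernoff bound there are at least $1/\lambda$ of them, except with negligible probability. Given their indices, they are independent with the law of $(z')^g$. By Hoeffding's inequality, their mean of $V_s(u,\cdot)$ is within $\xi$ of $E\,V_s(u,(z')^g)$, except with negligible probability.

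Likewise, in a call Evaluate$(z,s)$, the sample mean of $\rho+V_{s-1}(u',z^g)$ is within $\xi$ of $Q_s(u,z,a)$, except with negligible probability. The recursion involves $(nNq/\lambda)^{O(r)}$ such events, so we may assume that all of them hold.

For (a), inequality (3) gives $E\,V_s(u,(z')^g)\ge V_s(u,z^g)-\xi$ at every $z$. Means and maxima do not enlarge one-sided errors. Each level of Evaluate therefore adds at most $3\xi$ of underestimation.

For (b), each world $z$ passed to Share arises from $x$ by at most $H$ successive noisy copies. Apply the same replacements to $y$. The result is within distance $r$ of $z$, and it arises from $x_0$ by at most $H+1$ noisy copies. By typicality, all these results are safe except with negligible probability. Since $r+k\le2r$, every $z^g$ with $|g|\le k$ is then stable.

By (6), Share adds at most $3\xi$ to the error of its recursive calls, and Evaluate adds a further $\xi$. The total is at most $4H\xi+3\xi\le7H\xi$. ∎

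**Theorem 3.5** *From every initial state, Plan halts almost surely, and with probability at least $1-\zeta$ it returns an $\varepsilon$-optimal policy. If $x_0$ is $\eta$-smoothed and $\lambda\le(\eta/\Gamma)^c$, the probability that Plan continues past the iteration with rate $\lambda$ is at most $\exp(-\lambda^{-1/2})$.*

**Proof** Write $V^*=V_H(u_0,x_0)$, and let $J_\lambda$ be the expected return of $\pi_\lambda$. By Lemma 3.4(a) and Hoeffding's inequality, an iteration satisfies

$$
v(u_0)\ge V^*-\varepsilon/8\qquad\text{and}\qquad|J-J_\lambda|\le\varepsilon/8
$$

except with negligible probability. If it then stops, $J_\lambda\ge V^*-3\varepsilon/4$. The failure bounds $\exp(-\lambda^{-1/2})$ sum to at most $\zeta$ over all iterations.

Now suppose that $x_0$ is typical for $\lambda$. Every world visited by $\pi_\lambda$ has the form $x_0^f$ with $|f|\le r$. By Lemma 3.4(b), each chosen action has $V_h-Q_h\le14H\xi$, except with negligible probability. The Bellman equation telescopes along an episode to give

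$$
V^*-J_\lambda=\sum_{h=1}^{H}E\,[V_h-Q_h]\le H\bigl(14H\xi+e^{-\lambda^{-1/2}}\bigr)\le\varepsilon/8,
$$

where each term is evaluated at the state and action with $h$ steps remaining. Except with negligible probability, we also have $v(u_0)\le V^*+\varepsilon/8$ and $J\ge J_\lambda-\varepsilon/8$. The test in line 5 then succeeds. The two parts of Corollary 3.3 now give the stopping bound and almost sure termination. ∎

**Number of Features Discovered** There can be $n^{\Theta(r)}$ reachable worlds. We show that a much smaller set of conjunctions determines the value of all of them.

**Theorem 3.6** *Let $x_0$ be $\eta$-smoothed, and fix $h$ and $u$. With probability at least $1-\zeta$, Discover returns $(\Gamma/\eta)^{O(kH)}$ features with the following property. For every world $x$ within distance $kH$ of $x_0$, and every largest $f\in F$ that $x$ satisfies,*

$$
|\theta_f-V_h(u,x)|\le\varepsilon .
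$$

**Proof** Write $V=V_h(u,\cdot)$. By Corollary 3.3 we may assume that $x_0$ is typical. Call one execution of lines 6–9 a *trial*. Draw in advance the randomness that would be used for every possible $f$. This involves $(nq/\lambda)^{O(r)}$ trials. By typicality and Lemma 3.4(b), except with negligible probability, every $z$ in line 6 is stable and every estimate has error at most $7H\xi\le\Delta/16$.

*Every needed extension is found.* Consider disjoint sets $f$ and $g\neq\emptyset$ whose union is a conjunction of at most $r$ changes. Call the pair *essential* if deleting any one literal of $g$ alters $V(x_0^{f\cup g})$ by at least $\Delta$.

In a trial for $f$ with $j=|g|$, the copy $y$ satisfies $g$ with probability at least $(\lambda/q)^j$. Given this, $z$ has the law of $(x_0')^{f\cup g}$. Let $e$ range over $f\cup g$ and the $j$ conjunctions obtained from it by replacing one literal of $g$ with the corresponding $o_i$. Since $x_0$ is safe, (6) and Markov's inequality show that

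$$
|V((x_0')^e)-V(x_0^e)|\le\Delta/8\quad\text{for all these } e
$$

with probability at least $1-16(r+1)\xi/\Delta\ge1/2$.

For an essential pair, restoring any literal of $g$ then alters $V(z)$ by at least $3\Delta/4$. With accurate estimates this gives $g\subseteq S$. The probability that none of the $(q/\lambda)^{j+1}$ trials draws such a $z$ is at most $e^{-1/\lambda}$. A union bound over at most $(nq+1)^{2r}$ pairs shows that, except with negligible probability, $f\in F$ implies $f\cup g\in F$ for every essential pair.

*Accuracy.* Let $x$ and $f$ be as in the statement. Start from the set of all changes in $x$. Repeatedly delete a literal outside $f$ whose deletion alters $V$ by less than $\Delta$. The process ends at some $f\cup g$, with a total alteration of at most $r\Delta=\varepsilon/2$.

If $g\ne\emptyset$, the pair $(f,g)$ is essential. Then $f\cup g$ is a larger feature satisfied by $x$, a contradiction. Hence $|V(x)-V(x_0^f)|\le\varepsilon/2$, and $\theta_f$ is within $\Delta/16$ of $V(x_0^f)$.

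*Size.* Restoring a literal of $S$ alters $V(z)$ by at least $\Delta/4$. By (2), at most $4dH/\Delta\le1/\lambda$ of these restorations lower the value.

Suppose that at least $q/\lambda$ of them raise it. A noisy copy $z'$ performs each such restoration with probability $\lambda/q$, so it performs at least one with probability above $1/2$. Condition on the first one performed, in coordinate order, say $o_i$. Every other coordinate still differs from $z$ with probability at most $\lambda$. Applying (2) at $z^{\{o_i\}}$, the conditional mean of $V(z')$ is at least $V(z)+\Delta/4-dH\lambda$. Thus

$$
E\,|V(z')-V(z)|\ge(\Delta/4-\xi)/2>\xi,
$$

which contradicts the stability of $z$. So $|S|\le2q/\lambda$.

With $D=(2q/\lambda)^3$, each feature therefore produces at most $D^j$ extensions by $j$ literals. A feature of size $s$ arises from $\emptyset$ through a sequence of extensions whose sizes sum to $s$, and there are at most $2^s$ such sequences of sizes. Hence

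$$
|F|\le\sum_{s\le r}(2D)^s=(\Gamma/\eta)^{O(r)}.
$$

The total failure probability is negligible, and so is at most $\zeta$. ∎

### 3.3. Computational Complexity

**Theorem 3.7** *Let $x_0$ be $\eta$-smoothed. The expected running time of Plan, including one episode of the returned policy, is*

$$
(n+N)\,(\Gamma/\eta)^{O(kH)} .
$$

*For every $\Lambda\ge1$, the time is at most $(n+N)(\Lambda\Gamma/\eta)^{O(kH)}$ with probability at least $1-e^{-\Lambda}$. Discover runs in time $(n+N)(\Gamma/\eta)^{O(kH)}$ with probability at least $1-\zeta$.*

**Proof** One level of Algorithm 1 spends $O(mn)$ time drawing copies and $O(Nm^2k)$ time on averages. The recursion has branching factor $m$ and depth at most $H+1$. Since $q\le1/\lambda$, a call costs $(n+N)\lambda^{-O(r)}$. An iteration of Plan makes $1+H/\lambda$ such calls, so all iterations up to rate $\lambda$ satisfy a bound of the same form.

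Apply Theorem 3.5 to the first $\lambda$ that is at most both $(\eta/\Gamma)^c$ and $\Lambda^{-2}$. This gives the tail bound. The bound on the expectation follows from

$$
\sum_{\Lambda\ge0}(\Lambda+1)^{O(r)}e^{-\Lambda}\le(2r)^{O(r)}\le\Gamma^{O(r)}.
$$

On the success event in the proof of Theorem 3.6, Discover performs $\lambda^{-O(r)}$ trials, each of cost $(n+N)\lambda^{-O(r)}$. ∎

Since $q\le1/\eta$, constant $\zeta$ gives (1). The dimension can also be removed from the base of the exponential. For $0<\kappa\le1$, the inequality $(\ln X)^R\le(R/\kappa)^RX^\kappa$ turns (1) into

$$
(n+N)^{1+\kappa}\left(\frac{dkH}{\kappa\eta\varepsilon}\right)^{O(kH)}.
$$

Smoothed planning is thus fixed-parameter tractable, with almost linear dependence on the size of the domain.

## 4. Hardness Results

We now show that neither the noise nor the bound on writes can be dropped, and that the exponent of $1/\eta$ must grow linearly with $H$. We assume the randomized exponential time hypothesis, which says that 3-SAT on $\nu$ variables has no randomized algorithm running in time $2^{o(\nu)}$. By the reduction of Chen et al. (2006), no randomized algorithm then decides whether a $\nu$-vertex graph has a $t$-clique in time $\varphi(t)\nu^{o(t)}$, for any computable $\varphi$.

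**Proposition 4.1** *Let $q=d=2$ and $\varepsilon=H^{-3}$. Consider algorithms that find an $\varepsilon$-optimal policy with probability at least $2/3$ and execute it once. Under the hypothesis above:*

*(a) For $k=1$, none has expected time $\varphi(H)(n+N)^{o(H)}$ from every initial world, and none has expected time $\varphi(H)(n+N)^{O(1)}\eta^{-o(H)}$ from every $\eta$-smoothed initial world.*

*(b) If one action may write all variables, none has expected time $\varphi(H)(n+N)^{o(H)}$, even from a uniformly random initial world.*

**Proof** Given a simple graph, create a bit $x_{i,v}$ for each $i\in[t]$ and vertex $v$. All bits start at zero. At step $i\le t$, the agent chooses $v$ and sets $x_{i,v}=1$. The next step stores a uniformly random pair $i<j$ in the control state. At the last step, the agent names an ordered edge $(v,v')$ and earns $1/H$ if $x_{i,v}=x_{j,v'}=1$. Here $H=t+2$ and $n+N=O(t^2\nu^2)$.

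Choosing a clique allows return $1/H$. Any other choice loses at least $1/(H\binom t2)\ge2\varepsilon$ in expectation. If a clique exists, an $\varepsilon$-optimal policy therefore chooses one with probability at least $1/2$, and its choice can be checked. This proves the first claim of (a).

For the second claim, flip each initial bit with probability $\eta=1/(100n)$. The world stays zero with probability at least $0.99$. At the zero world, the assumed algorithm thus has constant success probability and expected time $\varphi'(t)\nu^{o(t)}$.

For (b), add a forced first step that sets all bits to zero. ∎

Theorem 3.6 also fails without noise, unconditionally. Let the agent first set a bit, and then earn a reward for naming any bit equal to one. The last-step value is a multiple of the OR function. Around the all-zero world, an accurate representation must mention all $n$ variables.

## 5. Discussion and Related Work

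Compact dynamics need not give a compact value function (Koller & Parr, 1999; Allender et al., 2002). The guarantees for conjunction discovery reflect this. Geramifard et al. (2011) bound the number of features by $(q+1)^n-1$. Batch-iFDD has a rate of error reduction when a candidate feature is well aligned with the Bellman error (Geramifard et al., 2013). Algorithm 3 takes incremental growth and the override rule from iFDD. Its proposal and relevance rules are different, and our results are not claims about iFDD itself.

The closest general planning guarantee is sparse sampling (Kearns et al., 2002). It removes the dependence on the number of states but raises the number of actions to the power $H$. Algorithm 1 has the same recursive form. Sharing sampled states across actions goes back to Rust (1997), whose analysis needs regular transition densities. Our transitions may be deterministic, so we create overlap between actions by adding noise, and Theorem 3.2 shows that this preserves optimal values. The idea of shrinking a bounded-length search by randomization was suggested by color-coding (Alon et al., 1995).

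Bäckström et al. (2015) classify the worst-case parameterized complexity of bounded-length planning, which remains hard with small preconditions and effects. Bylander (1996) studies planning with random operators. We follow the smoothed analysis of Spielman and Teng (2004), keeping the operators adversarial. We know of no earlier fixed-parameter guarantee for arbitrary local domains that randomizes only the initial state.

Condition (2) is a non-monotone relative of fractional subadditivity. Feldman and Vondrák (2015) and Feldman et al. (2014) use such one-sided conditions to approximate functions by low-degree polynomials on average, and (3) is in the spirit of their work. Bouland et al. (2026) exploit the convexity of nested averages and maxima in the study of interactive proofs. Small average error does not suffice here, since a planner chooses among many successors and can seek out the exceptional ones. For Boolean formulas of bounded width, exponential tails come from the switching lemma (Håstad, 1986). The upper bound in Theorem 3.2 adapts the decoding idea in Razborov's (1995) proof of that lemma to fractional certificates.

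## 6. Conclusion and Future Work

In every domain with local actions, a small perturbation of the initial state reduces planning at a fixed horizon to nearly linear time. For each time step and control state, polylogarithmically many conjunctions then describe the optimal value on all reachable worlds, and they can be discovered at similar cost.

The results have limits. We have not optimized the constants or run experiments. The algorithms need a simulator that accepts arbitrary worlds, including unreachable ones. As usual in smoothed analysis, the time bound concerns the perturbed instance, whose optimal value may differ from that of the original. We leave open whether the same bounds can be reached from trajectories alone, and whether they extend to perturbations that respect hard constraints among the state variables.

## References

Allender, E., Arora, S., Kearns, M., Moore, C., and Russell, A. A note on the representational incompatibility of function approximation and factored dynamics. In *NIPS*, 2002.

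Alon, N., Yuster, R., and Zwick, U. Color-coding. *Journal of the ACM*, 42(4), 1995.

Bäckström, C., Jonsson, P., Ordyniak, S., and Szeider, S. A complete parameterized complexity analysis of bounded planning. *Journal of Computer and System Sciences*, 81(7), 2015.

Bouland, A., Huang, A., Natarajan, A., Shalit, I., and Tal, A. BQP ⊆ IP does not relativize. arXiv:2609.25680, 2026.

Bylander, T. A probabilistic analysis of propositional STRIPS planning. *Artificial Intelligence*, 81, 1996.

Chen, J., Huang, X., Kanj, I. A., and Xia, G. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72(8), 2006.

Feldman, V., Kothari, P., and Vondrák, J. Tight bounds on $\ell_1$ approximation and learning of self-bounding functions. arXiv:1404.4702, 2014.

Feldman, V. and Vondrák, J. Tight bounds on low-degree spectral concentration of submodular and XOS functions. In *FOCS*, 2015.

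Geramifard, A., Doshi-Velez, F., Redding, J., Roy, N., and How, J. P. Online discovery of feature dependencies. In *ICML*, 2011.

Geramifard, A., Walsh, T. J., Roy, N., and How, J. P. Batch-iFDD for representation expansion in large MDPs. In *UAI*, 2013.

Håstad, J. Almost optimal lower bounds for small depth circuits. In *STOC*, 1986.

Kearns, M., Mansour, Y., and Ng, A. Y. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49, 2002.

Koller, D. and Parr, R. Computing factored value functions for policies in structured MDPs. In *IJCAI*, 1999.

Razborov, A. A. Bounded arithmetic and lower bounds in Boolean complexity. In *Feasible Mathematics II*, 1995.

Rust, J. Using randomization to break the curse of dimensionality. *Econometrica*, 65(3), 1997.

Spielman, D. A. and Teng, S.-H. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3), 2004.
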